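# Minimax Rates for Individualized Treatment Rules with Any Number of Ordinal Treatments

Claude

*Autonomous unpublished manuscript*

**SUMMARY**: Chen, Fu, He, Kosorok and Liu (2017) estimate an individualized treatment rule (ITR) for $K$ ordinal treatments by data duplication. For fixed $K$, they bound a duplicated classification risk under a geometric noise condition with exponent $q$. We determine the minimax regret in expected reward under geometric noise, up to constants, for every sample size $n$ and every $K$. For small $K$ it is $(K\log K/n)^{q/(2q+1)}$. It then saturates: its supremum over $K$ is $(\log n/n)^{q/(2q+2)}$ for $q\le2$ and $(\log n/n)^{1/3}$ for $q\ge2$. No shape restriction on the dose-response curve is needed. These rates are attained, without knowledge of $q$ and in nearly linear time, by a tree that attaches narrow treatment windows to large covariate cells and wide windows to small cells. The lower bounds hold even for unimodal curves satisfying the Fisher consistency condition of Chen et al. We also determine when smoothness or concavity in the dose improves the exponent.

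## 1 Introduction

Many clinical decisions concern the strength of a therapy, and the best strength differs between patients. The available treatments are then ordered, and there may be many of them. A finer dose grid leaves fewer patients in each arm, but neighboring arms become more informative about one another. A theory of ordinal ITRs should say which effect prevails.

For two treatments, Qian and Murphy (2011) studied ITRs through their value, and Zhao et al. (2012) introduced outcome weighted learning (OWL). Rates for OWL commonly use the geometric noise condition of Steinwart and Scovel (2007). Under this condition alone, the best exponent we know of is $q/(2q+1)$; see Wang (2026, Corollary 3.4). Faster classification rates are available under additional margin conditions (Blaschzyk and Steinwart, 2018). Multicategory methods (Zhang et al., 2020; Zhou, Athey and Wager, 2023) make no use of an order. For continuous doses, Chen, Zeng and Kosorok (2016) and Kallus and Zhou (2018) assume smoothness in the dose, while Krishnamurthy et al. (2020) and Majzoubi et al. (2020) compete with smoothed versions of a given class of rules.

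The closest work is Chen et al. (2017), whose generalized outcome weighted learning (GOWL) splits the ordinal problem into $K-1$ binary ones. Their Theorem 4.6 gives a rate whose exponent can approach $\max\{q/(3q+1),\,q/(2q+2)\}$. Three questions remain. First, the theorem controls a sum of classification risks, which need not control the reward lost by patients. Second, recovering the optimal treatment requires a condition on the shape of the reward curve. Third, $K$ is fixed, and there is no lower bound.

We address all three. Our main result, Theorem 4.3, gives the exact order of the minimax regret as a function of $n$, $K$ and the noise constant, including logarithmic factors. For fixed $K$ it reduces to the binary exponent $q/(2q+1)$. The new content is the dependence on $K$. Although geometric noise only refers to distances between covariates, imposing it on $K-1$ nested boundaries forces enough regularity in the dose to give a rate free of $K$. For $q>2$ the proof exploits this regularity at many spatial scales at once.

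Section 2 reviews data duplication and states the model. Section 3 describes the estimator and its computation. Section 4 contains the theory, Section 5 gives examples, and Section 6 concludes. Complete proofs follow in the Supplementary Materials.

## 2 Outcome Weighted Learning for Ordinal Treatments

### 2.1 Value and Regret

We observe $n$ independent copies of $(X,A,R)$, where $X\in\mathcal X\subseteq[0,1]^p$, $A\in\{1,\dots,K\}$, $K\ge2$ and $|R|\le1$. The treatment probabilities are known and satisfy $P(a|x)\ge\kappa/K$ for some $\kappa\in(0,1]$. Let $Q(x,a)=E(R|X=x,A=a)$, and fix a measurable maximizer $\mathcal D^*(x)$ of $Q(x,\cdot)$.

A rule $\mathcal D$ assigns treatment $a$ with probability $\mathcal D(a|x)$. Its value and regret are

$$\mathcal V(\mathcal D)=E\Big\{\frac{R\,\mathcal D(A|X)}{P(A|X)}\Big\},\qquad \mathcal E(\mathcal D)=\mathcal V(\mathcal D^*)-\mathcal V(\mathcal D).$$

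### 2.2 Data Duplication

Let $A^{(k)}=1$ if $A>k$ and $A^{(k)}=-1$ otherwise. Given weights $Y_k$, the duplicated risk of $f=(f_1,\dots,f_{K-1})$ and its contrasts are

$$\mathcal R(f)=\sum_{k=1}^{K-1}E\big[Y_k\,I\{A^{(k)}\ne\operatorname{sign}f_k(X)\}\big],\qquad c_k(x)=E(Y_kA^{(k)}|X=x).\tag{1}$$

Chen et al. (2017) take $Y_k=R/P(A|X)$. Their Fisher consistency result, Theorem 4.2, assumes

$$E(R|X,A>k)>E(R|X,A\le k)\iff \mathcal D^*(X)>k,\qquad 1\le k<K.\tag{2}$$

(We read their "$\ge k$" as "$>k$", in line with their decision rule.) When (2) fails, they suggest a modified duplication that multiplies $Y_k$ by $I(A\in\{k,k+1\})$. Its contrast has absolute value

$$\Delta_k(x)=|Q(x,k+1)-Q(x,k)|.$$

### 2.3 Geometric Noise

Following Steinwart and Scovel (2007), whose condition Chen et al. invoke, we measure closeness to the $k$th boundary by a distance:

$$\tau_k(x)=1\wedge\inf\big\{\|x-x'\|_\infty:\ x'\in\mathcal X,\ I(\mathcal D^*(x')>k)\ne I(\mathcal D^*(x)>k)\big\}.$$

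For $q,\Lambda>0$, let $\mathcal P=\mathcal P(K,q,\Lambda)$ consist of the models of Section 2.1 for which

$$E\big[\Delta_k(X)\,I\{\tau_k(X)\le h\}\big]\le\frac\Lambda K\,h^{pq},\qquad 0<h\le1,\quad 1\le k<K.\tag{3}$$

Up to a factor depending on $p$ and $q$, this is the usual condition $E[\Delta_ke^{-\tau_k^2/t}]\le(\Lambda/K)t^{pq/2}$ for all $t>0$. One direction follows by taking $t=h^2$. The other follows from $e^{-\tau^2/t}=\int_0^\infty e^{-u}I(\tau^2\le ut)\,du$. If the boundaries have different exponents $q_k$, take $q=\min_kq_k$.

Writing the constant as $\Lambda/K$ is no restriction, because our main theorem is uniform in $\Lambda>0$. Section 5 shows why $\Lambda$ naturally stays bounded when a dose grid is refined. Proposition 4.6 shows that the adjacent contrasts in (3) cannot be replaced by the pooled contrasts in (2).

## 3 Window Trees for Ordinal Treatments

### 3.1 Cells and Windows

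The cube $[0,1]^p$ is the cell of level 0. Each cell of level $\ell$ is halved into two cells of level $\ell+1$, with the split coordinate cycling through $1,\dots,p$. There are $2^\ell$ cells of level $\ell$, each of diameter $2^{-\lfloor\ell/p\rfloor}$.

Let $L=\lceil\log_2K\rceil$. For $1\le j\le L$, a *window of resolution $j$* is a set $\{rw+1,\dots,(r+1)w\}\subseteq\{1,\dots,K\}$, where $w=2^{L-j}$ and $r$ is an integer. There are between 1 and $2^j$ such windows. Those of resolution $L$ are single treatments.

For an integer $b\ge1$, put

$$i_b=\min(b,L),\qquad d_b=i_b2^b,\qquad \epsilon_b=\{d_b/(\kappa n)\}^{1/2}.$$

A rule in the class $\Pi_b$ partitions the cube into cells, called leaves, with levels between $b-i_b$ and $b-1$. Each leaf of level $\ell$ carries a window of resolution $b-\ell$, and its patients receive a uniformly drawn treatment from that window. Thus halving a cell doubles the width of its window.

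### 3.2 Penalized Value Maximization

Let $\hat{\mathcal V}(\mathcal D)=n^{-1}\sum_iR_i\mathcal D(A_i|X_i)/P(A_i|X_i)$. Fix a confidence parameter $t\ge1$; for bounds in expectation, $t=1$ suffices. The estimator $\hat{\mathcal D}$ maximizes

$$\hat{\mathcal V}(\mathcal D)-7t\epsilon_b\quad\text{over all }b\text{ with }\epsilon_b\le1\text{ and all }\mathcal D\in\Pi_b.\tag{4}$$

If there is no such $b$, it assigns treatment 1. Drawing one treatment per leaf, once and for all, gives an ordinary deterministic ITR with the same expected regret.

Several ingredients are borrowed. Penalized dyadic trees come from Donoho (1997) and Scott and Nowak (2006), and penalized value maximization from Mbakop and Tabord-Meehan (2021). Randomization over neighboring doses is used by Krishnamurthy et al. (2020), and together with trees by Majzoubi et al. (2020). Fixing the sum of two resolution levels is the hyperbolic cross of approximation theory. Our contribution is to show that this coupling is optimal under (3).

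### 3.3 Computational Algorithm

For each $b$, compute the scores

$$S(C,W)=\frac1{n|W|}\sum_i\frac{R_i\,I(X_i\in C,\ A_i\in W)}{P(A_i|X_i)}$$

of all admissible pairs. There are at most $d_b\le n$ pairs, and each observation enters at most $i_b$ of them. For a cell $C$ with halves $C_0,C_1$, evaluate

$$U(C)=\max\big\{\max_WS(C,W),\ U(C_0)+U(C_1)\big\},$$

omitting the second option at level $b-1$. The sum of $U(C)$ over level $b-i_b$ equals $\max_{\Pi_b}\hat{\mathcal V}$. Since $b\le\log_2n$, problem (4) is solved exactly in $O(n\log^2n)$ arithmetic operations, whatever the value of $K$.

## 4 Statistical Learning Theory

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p,q,\kappa$, and on $s$ where it appears. They never depend on $n$, $K$ or $\Lambda$. For a class $\mathcal P'$, write

$$\mathfrak M_n(\mathcal P')=\inf_{\tilde{\mathcal D}}\sup_{P\in\mathcal P'}E\,\mathcal E(\tilde{\mathcal D}),$$

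where the infimum is over all estimators, possibly randomized.

### 4.1 Oracle Inequality and Consistency

**Theorem 4.1.** For every model of Section 2.1, let

$$B_n=\inf_{b\ge1}\Big\{\min_{\mathcal D\in\Pi_b}\mathcal E(\mathcal D)+26t\epsilon_b\Big\}.$$

Then $E\,\mathcal E(\hat{\mathcal D})\le B_n$, and $\mathcal E(\hat{\mathcal D})\le B_n$ with probability at least $1-2e^{-t}$. For any fixed model and fixed $t$, $B_n\to0$.

Consistency therefore needs neither (2) nor (3). Allowing leaves of different levels costs nothing in order: $\epsilon_b$ is already the size of the usual union bound for a histogram with $2^{b-i_b}$ cells and $2^{i_b}$ windows.

### 4.2 Approximation under Geometric Noise

Define

$$\beta(\ell,j)=2^{-q\ell}\min(1,2^{\ell-j}),\qquad \alpha_b=\max_{1\le j\le i_b}\beta(b-j,j).$$

**Lemma 4.2.** Under (3), $\min_{\mathcal D\in\Pi_b}\mathcal E(\mathcal D)\lesssim\Lambda\alpha_b$ for every $b\ge1$.

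This is where the order of the treatments enters. We split a cell only while its optimal treatments span at least twice the window width of its halves. Each leaf's window can then be placed inside the range of optimal treatments of its parent. Every boundary crossed in reaching that window is spatially close, so (3) applies to it. Because splitting has stopped, few boundaries are crossed.

### 4.3 Minimax Convergence Rate

Let $N=\max(e,n\Lambda^2)$. For $q\le2$, define

$$\rho=\min\Big\{\Big(\frac{K\log K}N\Big)^{\frac q{2q+1}},\ \Big(\frac{\log N}N\Big)^{\frac q{2q+2}}\Big\}.$$

For $q>2$, define

$$\rho=\min\Big\{\Big(\frac{K\log K}N\Big)^{\frac q{2q+1}},\ \frac1K\Big(\frac{K^3\log K}N\Big)^{\frac{q-1}{2q-1}},\ \Big(\frac{\log N}N\Big)^{\frac13}\Big\}.$$

Let $\mathcal P^\circ\subseteq\mathcal P$ be the subclass in which $A$ is uniform and independent of $X$, $X$ has a density bounded by $4^p$, every $Q(x,\cdot)$ is weakly unimodal, and (2) holds.

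**Theorem 4.3 (Minimax Regret).** For all $n\ge1$, $K\ge2$ and $q,\Lambda>0$,

$$\mathfrak M_n(\mathcal P)\asymp\mathfrak M_n(\mathcal P^\circ)\asymp\min(1,\Lambda\rho).$$

Uniformly over $\mathcal P$, the estimator (4) has regret $\lesssim t\min(1,\Lambda\rho)$, both in expectation and with probability at least $1-2e^{-t}$. In particular, for $\Lambda=1$ and $n\ge3$,

$$\sup_{K\ge2}\mathfrak M_n(\mathcal P)\asymp\Big(\frac{\log n}n\Big)^{\min\left\{\frac q{2q+2},\,\frac13\right\}}.$$

The first term of $\rho$ is what a histogram that treats the $K$ arms as unrelated would give. It is optimal while $K^{2q+2}\log K\lesssim N$. Beyond that point the order helps. For $q\le2$, further treatment levels cost nothing. For $q>2$, the regret keeps growing, at the slower pace $K^{(q-2)/(2q-1)}$ up to logarithms, until $K^3\log K\asymp N$.

Consequently, the nearly $n^{-1/2}$ rate that Chen et al. obtain for well-separated data cannot hold uniformly in $K$, for any method. The best uniform exponent is $1/3$, and it is reached already at $q=2$.

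### 4.4 Smooth and Concave Reward Curves

For $0<s\le1$, let $\mathcal P_s\subseteq\mathcal P$ impose the further condition

$$|Q(x,a)-Q(x,a')|\le\Lambda(|a-a'|/K)^s\quad\text{for all }x,a,a'.\tag{5}$$

Put $\rho_s=\rho$ if $s\le q$. If $s>q$, put

$$\rho_s=\min\Big\{\Big(\frac{K\log K}N\Big)^{\frac q{2q+1}},\ \Big(\frac{\log N}N\Big)^{\frac1{2+1/q+1/s}}\Big\}.$$

**Theorem 4.4.**

(a) $\mathfrak M_n(\mathcal P_s)\asymp\min(1,\Lambda\rho_s)$, and the estimator (4) with $t=1$ attains this rate.

(b) Let $\Lambda=1$, and let $\mathcal P_{\rm cc}\subseteq\mathcal P_1$ require every $Q(x,\cdot)$ to be concave. Then

$$(\log en)^{-pq-1/2}\rho_1\lesssim\mathfrak M_n(\mathcal P_{\rm cc})\lesssim\rho_1.$$

Thus, for the purpose of choosing a treatment, geometric noise already supplies $\min(q,1)$ orders of smoothness in the dose. When $q\ge1$, even Lipschitz continuity and concavity together leave the exponents of Theorem 4.3 unchanged.

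### 4.5 Excess Duplicated Risk and Regret

For a direct comparison with Theorem 4.6 of Chen et al., we return to the risk (1).

**Corollary 4.5.** Fix $K$, and let the $Y_k$ be known bounded functions of $(X,A,R)$. Suppose each $|c_k|$ satisfies (3) with some constant, where $\tau_k$ now refers to the boundary of $\{c_k>0\}$. Then there is an estimator with

$$E\,\mathcal R(\hat f)-\inf_f\mathcal R(f)=O(n^{-q/(2q+1)}).$$

This is the binary exponent, and it exceeds $\max\{q/(3q+1),q/(2q+2)\}$ for every $q$. However, assumptions on pooled contrasts alone give no rate for the regret.

**Proposition 4.6.** Let $K=4$ with uniform randomization, and let $q>0$. Consider the models with concave reward curves that satisfy (2) and

$$E\big[\,|E(R|X,A>k)-E(R|X,A\le k)|\,I\{\tau_k(X)\le h\}\big]\le2h^{pq}$$

for all $k$ and $0<h\le1$. Their minimax regret is at least $1/32$ for every $n$.

## 5 Examples

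**Piecewise linear rewards.** The examples with $K\ge3$ in Chen et al. have, up to scale, the form $Q(x,a)=\mu(x)-|a-\mathcal D^*(x)|/(2K)$. If $P(\tau_k(X)\le h)\le ch$, then (3) holds with $q=1/p$ and $\Lambda=c/2$, whatever $K$ is. Condition (2) can fail here. With uniform randomization, $K=5$ and $\mathcal D^*(x)=2$, treatment 1 is at distance 1 from the optimum, whereas the others are at average distance $3/2$.

**A refined dose grid.** Let $Q(x,a)=-\{a/K-g(x)\}^2$, where $g:\mathcal X\to[0,1]$ is $G$-Lipschitz and $g(X)$ has density at most $B$. With $t_k=(k+1/2)/K$, we have $\Delta_k=2|g-t_k|/K$. Moreover, $\tau_k\le h<1$ implies $|g-t_k|\le Gh$. Hence (3) holds for every $K$, with $q=2/p$ and $\Lambda=2\max(1,BG^2)$.

For $\Lambda=1$, the minimax exponents of $1/n$ are as follows.

| | Fixed $K$ | Worst $K$ | Worst $K$, Lipschitz and concave |
|---|---|---|---|
| $q\le1$ | $q/(2q+1)$ | $q/(2q+2)$ | $q/(3q+1)$ |
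| $1\le q\le2$ | $q/(2q+1)$ | $q/(2q+2)$ | $q/(2q+2)$ |
| $q\ge2$ | $q/(2q+1)$ | $1/3$ | $1/3$ |

## 6 Conclusion

Under geometric noise, the statistical price of adding ordered treatment levels is bounded, and Theorem 4.3 gives its exact order. The upper bounds concern window trees; we do not claim that Gaussian kernel GOWL attains them. The exact logarithmic factor for concave curves remains open. Margin conditions and estimated treatment probabilities are natural next steps.

## Supplementary Materials

### S.1 Proof of Theorem 4.1

We use Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). If $|f|\le M$ and $Ef^2\le v$, then with probability at least $1-2e^{-u}$,

$$|(\mathbb P_n-P)f|\le\sqrt{2vu/n}+Mu/(3n).$$

Fix $b$ with $\epsilon_b\le1$ and a number $z\ge1$. For $j\le i_b$, a *partial rule* $\omega$ is a set of level-$(b-j)$ cells, each with one window of resolution $j$. Let $|\omega|$ be the number of these cells and $\mu_\omega$ their total probability. Put

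$$f_\omega=\sum_{(C,W)\in\omega}\frac{R\,I(X\in C,\ A\in W)}{|W|\,P(A|X)}.$$

Since $|W|\ge K2^{-j}$, we have $|f_\omega|\le2^j/\kappa$. Also $E|f_\omega|\le\mu_\omega$, so $Ef_\omega^2\le2^j\mu_\omega/\kappa$.

Set

$$u_\omega=j|\omega|+2^{b-j}+2j+zb,\qquad y_\omega=2^ju_\omega/(\kappa n).$$

For each $j$,

$$\sum_\omega e^{-j|\omega|}\le(1+2^je^{-j})^{2^{b-j}}\le\exp(2^{b-j}).$$

Therefore, outside an event of probability at most $\sum_j2e^{-2j-zb}\le e^{-zb}$, every partial rule satisfies

$$|(\mathbb P_n-P)f_\omega|\le\sqrt{2\mu_\omega y_\omega}+y_\omega/3.$$

A rule in $\Pi_b$ consists of partial rules $\omega_1,\dots,\omega_{i_b}$. Its leaves partition the cube, so $\sum_j\mu_{\omega_j}=1$ and $\sum_j|\omega_j|2^{j-b}=1$. Using $b2^{i_b}\le i_b2^b$, we obtain

$$\sum_j2^ju_{\omega_j}\le d_b+d_b+4d_b+2zd_b\le8zd_b.$$

By the Cauchy–Schwarz inequality, with probability at least $1-e^{-zb}$,

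$$Z_b:=\max_{\Pi_b}|\hat{\mathcal V}-\mathcal V|\le4\sqrt z\,\epsilon_b+\tfrac83z\epsilon_b^2\le7z\epsilon_b.$$

Let $\Xi=\max_{b:\epsilon_b\le1}(Z_b-7t\epsilon_b)_+$. Then $P(\Xi>0)\le\sum_be^{-tb}\le2e^{-t}$. Integrating the tail bound over $z\ge1$ gives

$$E\,\Xi\le\sum_b\frac{7\epsilon_be^{-b}}b\le\frac7{\sqrt{\kappa n}}\sum_{b\ge1}(\sqrt2/e)^b\le6\epsilon_1.$$

Let $\hat b$ be the index selected in (4). For any admissible $b$ and $\mathcal D\in\Pi_b$,

$$\mathcal V(\hat{\mathcal D})\ge\hat{\mathcal V}(\hat{\mathcal D})-7t\epsilon_{\hat b}-\Xi\ge\hat{\mathcal V}(\mathcal D)-7t\epsilon_b-\Xi\ge\mathcal V(\mathcal D)-14t\epsilon_b-2\Xi.$$

This proves both bounds for indices with $\epsilon_b\le1$. For the other indices they hold because $\mathcal E\le2$.

Finally, let $\bar Q_\ell(X,a)$ be the conditional expectation of $Q(X,a)$ given the level-$\ell$ cell of $X$. The rule maximizing $\bar Q_\ell$ belongs to $\Pi_{\ell+L}$ and has regret at most $2\sum_aE|Q(X,a)-\bar Q_\ell(X,a)|$. This tends to zero by martingale convergence. Letting first $n\to\infty$ and then $\ell\to\infty$ gives $B_n\to0$. ∎

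### S.2 Proof of Lemma 4.2

We use the following property of windows.

**(W)** Suppose an interval $\mathcal I$ of treatments contains a window of size $w$. Then for every $a\in\mathcal I$, some window $W\subseteq\mathcal I$ of size $w$ makes $W\cup\{a\}$ have diameter at most $2w-2$.

Indeed, the windows inside $\mathcal I$ cover all but at most $w-1$ points at each end. The hypothesis of (W) holds if $w=1$, if $|\mathcal I|\ge2w$, or if $\mathcal I=\{1,\dots,K\}$.

*The partition.* Write $u=b-i_b$, and let $w_\ell=2^{L-b+\ell}<2K2^{\ell-b}$ be the window size at level $\ell$. For a cell $C$, let $\mathcal I_C$ be the smallest interval containing $\mathcal D^*(C\cap\mathcal X)$. Start from all cells of level $u$. Recursively split a cell of level $\ell<b-1$ if and only if $|\mathcal I_C|\ge2w_{\ell+1}$. Leaves disjoint from $\mathcal X$ receive arbitrary windows and contribute no regret.

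*The windows.* Let $C$ be any other leaf, of level $\ell$. Let $\mathcal I^+$ be the interval of its parent cell, or $\{1,\dots,K\}$ if $\ell=0$. Then $\mathcal I^+$ contains a window of size $w_\ell$. For $\ell>u$ this follows from the splitting rule. For $\ell=u>0$ it holds because $w_u=1$, and for $\ell=0$ it was noted above. Choose $a_C\in\mathcal I_C$, and let $W_C\subseteq\mathcal I^+$ be the window given by (W). This defines a rule $\mathcal D\in\Pi_b$.

*The boundaries crossed.* Let $H_C$ be the set of $k$ such that both $k$ and $k+1$ lie in the smallest interval containing $\mathcal I_C\cup W_C$. By telescoping,

$$Q(x,\mathcal D^*(x))-Q(x,a)\le\sum_{k\in H_C}\Delta_k(x),\qquad x\in C\cap\mathcal X,\ a\in W_C.\tag{6}$$

If $\ell<b-1$, then $C$ was not split, so $|\mathcal I_C|<4w_\ell$ and $|H_C|\le6w_\ell$. Hence

$$|H_C|\le12K2^{\ell-b}.\tag{7}$$

For $\ell=b-1$, (7) is trivial.

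If $\ell\ge1$ and $k\in H_C$, then $k,k+1\in\mathcal I^+$. The parent of $C$ therefore contains points of $\mathcal X$ on both sides of the $k$th boundary. Its diameter is at most $h_\ell=\min(1,2^{1-\ell/p})$, so

$$\tau_k(x)\le h_\ell,\qquad x\in C\cap\mathcal X,\ k\in H_C.\tag{8}$$

For $\ell=0$, (8) holds because $\tau_k\le1$.

*Summation.* Let $n_\ell$ be the number of leaves of level $\ell$, and put $v_\ell=n_\ell2^{-\ell}$, so that $\sum_\ell v_\ell=1$. By (7), the union of their sets $H_C$ has at most $K\min(1,12n_\ell2^{\ell-b})$ elements. The leaves are disjoint. Hence, by (6), (8) and (3), each $k$ in this union contributes at most $(\Lambda/K)h_\ell^{pq}$ to their total regret. It follows that

$$\mathcal E(\mathcal D)\le12\cdot2^{pq}\Lambda\sum_{\ell=u}^{b-1}2^{-q\ell}\min(1,v_\ell2^{2\ell-b}).$$

A term with $2\ell<b$ is at most $v_\ell\beta(\ell,b-\ell)\le v_\ell\alpha_b$, so these terms sum to at most $\alpha_b$. A term with $2\ell\ge b$ is at most $2^{-q\ell}=\beta(\ell,b-\ell)$, so these terms sum to at most $\alpha_b/(1-2^{-q})$. ∎

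### S.3 A Lower Bound at One Pair of Scales

The construction adapts the many-cell argument of nonparametric classification (see Audibert and Tsybakov, 2007). To satisfy (3) for every $k$, it must also spread the optimal treatments evenly over the dose range.

**Lemma S.1.** For all integers $\ell\ge0$ and $1\le j\le L$,

$$\mathfrak M_n(\mathcal P^\circ)\gtrsim\min\Big\{1,\ \Lambda\beta(\ell,j),\ \sqrt{j2^{\ell+j}/n}\Big\}.$$

The same holds for $\mathcal P^\circ\cap\mathcal P_s$ if $\Lambda2^{-sj}$ is included in the minimum.

*Proof.* Put $m=2^\ell$ and $J=\min(2^j,K)$, so that $J\ge2$ and $J\log J\asymp j2^j$.

*Step 1: reward curves.* We construct unimodal functions $\varphi_1,\dots,\varphi_J:\{1,\dots,K\}\to[0,1]$ with the following properties:

- their supports are disjoint and have size at most $K/J$;
- each has maximum 1 and increments at most $32J/K$ in absolute value;
- each satisfies (2) under uniform randomization, for a suitable choice of maximizer.

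With $F(k)=\sum_{a\le k}\varphi_g(a)/\sum_a\varphi_g(a)$, the left side of (2) is equivalent to $F(k)<k/K$.

If $K<16J$, the functions $\varphi_g(a)=I(a=g)$ have these properties. Otherwise let $r=\lfloor K/(16J)\rfloor\ge K/(32J)$ and $a_g=\lceil K/4\rceil+(4g-2)r$, and take

$$\varphi_g(a)=\min\{1,\ (2-|a-a_g|/r)_+\}.$$

The supports are disjoint subsets of $(K/4,K/2)$ of size $4r-1$, and the increments are at most $1/r$.

It remains to check (2). The total mass is $3r$, and each sloping side carries less than one sixth of it. Thus $F(k)<k/K$ for $1\le k<a_g-r$, and $F(k)>k/K$ for $a_g+r\le k<K$. On the plateau, $F(k)-k/K$ increases because $3r<K$. The first $k$ with $F(k)\ge k/K$ is therefore a maximizer, and (2) holds when it is selected.

*Step 2: models.* Let $h_0=1/(2\lceil m^{1/p}\rceil)\ge m^{-1/p}/4$. Let $X$ be uniform on a union $\mathcal X$ of $m$ cubes of side $h_0$, at mutual distance at least $h_0$. Its density is at most $4^p$. Let $A$ be uniform and independent of $X$.

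Fill an urn with $\nu=\lceil4m/J\rceil$ copies of each label $1,\dots,J$, and draw $\theta_1,\dots,\theta_m$ without replacement. Under $P_\theta$, the reward $R\in\{-1,1\}$ has conditional mean $\delta\varphi_{\theta_i}(A)$ on cube $i$, where $0<\delta\le1$.

For each $k$, at most two of the $\varphi_g$ change between $k$ and $k+1$. Each label is used at most $\nu$ times. Consequently

$$E\Delta_k(X)\le\frac{2\nu}m\cdot\frac{32J\delta}K\le\frac{320\,\delta}K\max(1,2^{j-\ell}).$$

Since $\tau_k\ge h_0$, condition (3) holds whenever $320\delta\le4^{-pq}\Lambda\beta(\ell,j)$, and then $P_\theta\in\mathcal P^\circ$. Furthermore,

$$|\varphi_g(a)-\varphi_g(a')|\le\min(1,32J|a-a'|/K)\le(32J|a-a'|/K)^s,$$

so (5) holds whenever $32\delta\le\Lambda2^{-sj}$.

*Step 3: information.* Given an estimated rule, draw a uniform point from cube $i$ and then a treatment from the rule at that point. Set $\hat\theta_i=g$ if this treatment lies in the support of $\varphi_g$, and $\hat\theta_i=1$ if it lies in no support. Let $G=\sum_iI(\hat\theta_i=\theta_i)$. A wrong guess means that the treatment loses $\delta$. The regret averaged over $\theta$ is therefore at least $\delta(1-EG/m)$.

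Let $P_0$ be the model with $Q\equiv0$. A $\pm1$ variable with mean $\mu$ has Kullback–Leibler divergence at most $\mu^2$ from a symmetric one. Hence $\mathrm{KL}(P_\theta^n\|P_0^n)\le n\delta^2/J$.

Let $E_0$ denote expectation when the data come from $P_0^n$, so that $\hat\theta$ is independent of $\theta$. Given the earlier draws, any label has probability at most $\nu/(J\nu-m)\le\gamma:=4/(3J)$. Thus, for $\lambda\ge0$,

$$E_0e^{\lambda G}\le(1-\gamma+\gamma e^\lambda)^m.$$

The variational inequality $E_PZ\le\mathrm{KL}(P\|P')+\log E_{P'}e^Z$ now gives

$$\lambda EG\le n\delta^2/J+m\log(1-\gamma+\gamma e^\lambda).$$

Suppose that $EG\ge3m/4$. Since $\gamma\le2/3$, optimizing over $\lambda\ge0$ yields

$$\frac{n\delta^2}{mJ}\ge\frac34\log\frac3{4\gamma}+\frac14\log\frac1{4(1-\gamma)}\ge c_0\log J.$$

Here $c_0>0$ is an absolute constant, because the middle expression is positive for every $J\ge2$ and is asymptotic to $\frac34\log J$.

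Therefore $\delta^2<c_0mJ\log J/n$ forces an average regret of at least $\delta/4$. Taking $\delta$ to be a sufficiently small multiple of the stated minimum meets all the constraints. ∎

### S.4 Proof of Theorem 4.3

As a function of $j$, $\beta(b-j,j)$ increases for $j\le b/2$ and equals $2^{(1-q)b+(q-2)j}$ for $j\ge b/2$. In particular, its maximizer over $1\le j\le i_b$ satisfies $j\ge i_b/3$. Theorem 4.1 and Lemmas 4.2 and S.1 therefore give, for every $b$,

$$\sup_{\mathcal P}E\,\mathcal E(\hat{\mathcal D})\lesssim t\Big(\Lambda\alpha_b+\sqrt{d_b/n}\Big),\qquad\mathfrak M_n(\mathcal P^\circ)\gtrsim\min\Big(1,\Lambda\alpha_b,\sqrt{d_b/n}\Big).\tag{9}$$

The upper bound also holds with probability at least $1-2e^{-t}$. In addition, every rule has regret at most $\min(2,\Lambda)$, by (3) with $h=1$.

If $n\Lambda^2\le e$, then $\rho\asymp1$. The last observation and (9) with $b=1$ prove the result.

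Suppose now that $N=n\Lambda^2$, and put $T_b=d_b/\alpha_b^2$. Evaluating the maximum that defines $\alpha_b$ gives the following orders.

| Range | $\alpha_b$ | $T_b$ |
|---|---|---|
| $b\ge2L$ | $(K/2^b)^q$ | $(2^b/K)^{2q+1}K\log K$ |
| $b<2L,\ q\le2$ | $2^{-qb/2}$ | $b\,2^{(q+1)b}$ |
| $L\le b<2L,\ q>2$ | $K^{-1}(K/2^b)^{q-1}$ | $(2^b/K)^{2q-1}K^3\log K$ |
| $b<L,\ q>2$ | $2^{-b}$ | $b\,2^{3b}$ |

We have $T_1=8$, $T_{b+1}\asymp T_b$ and $T_b\to\infty$. The first $b$ with $T_b\ge N$ thus satisfies $T_b\asymp N$, that is, $\sqrt{d_b/n}\asymp\Lambda\alpha_b$. For this $b$, the upper and lower bounds match at $\min(1,\Lambda\alpha_b)$.

Solving $T_b\asymp N$ in the four rows shows that $\alpha_b$ has the respective orders

$$\Big(\frac{K\log K}N\Big)^{\frac q{2q+1}},\quad\Big(\frac{\log N}N\Big)^{\frac q{2q+2}},\quad\frac1K\Big(\frac{K^3\log K}N\Big)^{\frac{q-1}{2q-1}},\quad\Big(\frac{\log N}N\Big)^{\frac13}.$$

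The transition $b=2L$ corresponds to $N\asymp K^{2q+2}\log K$, where the adjoining expressions have order $K^{-q}$. For $q>2$, the transition $b=L$ corresponds to $N\asymp K^3\log K$, where they have order $K^{-1}$. At each transition, the expression used for larger $N$ decays faster in $N$, since

$$\frac q{2q+1}>\frac q{2q+2},\qquad\text{and}\qquad\frac q{2q+1}>\frac{q-1}{2q-1}>\frac13\quad\text{for }q>2.$$

In each range, the applicable expression is therefore the smallest term of $\rho$, up to constants. Hence $\alpha_b\asymp\rho$.

Finally, every term of $\rho$ except the last tends to infinity with $K$. This gives the supremum over $K$. ∎

### S.5 Proof of Theorem 4.4

**Part (a).** If $s\le q$, then $\beta(\ell,j)\le2^{-s\ell-s(j-\ell)_+}\le2^{-sj}$. The extra constraint in Lemma S.1 is inactive, and Section S.4 applies unchanged.

Let $s>q$. Given $b$, take $j=\min\{L,\lceil qb/(q+s)\rceil\}$ and $\ell=b-j$. Use all cells of level $\ell$ as leaves, and choose $a_C\in\mathcal I_C$ in each cell that meets $\mathcal X$.

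For $x\in C$, every boundary between $\mathcal D^*(x)$ and $a_C$ has $\tau_k(x)\le\operatorname{diam}C$. By (3), assigning $a_C$ has regret $\lesssim\Lambda2^{-q\ell}$. If $j=L$, this rule already belongs to $\Pi_b$. Otherwise, replace $a_C$ by the window that (W) provides in $\{1,\dots,K\}$. By (5), this costs at most $4\Lambda2^{-sj}\le4\Lambda2^{-q\ell}$. So the upper bound in (9) holds over $\mathcal P_s$ with $\alpha_b'=2^{-q\ell}$ in place of $\alpha_b$.

The choice of $j$ also gives $j\le\ell+2$, $sj\le q\ell+q+s$ and $j\asymp i_b$. Thus $\min\{\beta(\ell,j),2^{-sj}\}\gtrsim\alpha_b'$, and Lemma S.1 gives the matching lower bound.

When $j=L$, the formulas in the first row of the table apply to $\alpha_b'$. When $j<L$,

$$\alpha_b'\asymp2^{-qsb/(q+s)},\qquad d_b/(\alpha_b')^2\asymp b\,(\alpha_b')^{-(2+1/q+1/s)}.$$

Choosing $b$ as in Section S.4 yields the two terms of $\rho_s$. Both have order $K^{-s}$ at the transition $N\asymp K^{2s+1+s/q}\log K$, and the first decays faster in $N$. This proves (a).

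**Part (b).** The upper bound follows from (a). The pairs $(\ell,j)$ used above satisfy $\ell+j\lesssim\log en$. It therefore suffices to prove, for all $\ell\ge0$ and $1\le j\le L$, that

$$\mathfrak M_n(\mathcal P_{\rm cc})\gtrsim\min\Big\{M^{-pq}\min\{\beta(\ell,j),2^{-j}\},\ \sqrt{2^{\ell+j}/n}\Big\},\qquad M=\ell+2.\tag{10}$$

*Covariates.* Let $\lambda=(1-1/M)/2$. For $z\in\{0,1\}^\ell$, let $x_z$ have $i$th coordinate

$$\sum_{v\ge0:\ pv+i\le\ell}z_{pv+i}(1-\lambda)\lambda^v.$$

If $z$ and $z'$ first differ at position $r=pv+i$, then

$$\|x_z-x_{z'}\|_\infty\ge(1-2\lambda)\lambda^v\ge2^{-r/p}/(4M),\tag{11}$$

because $(1-1/M)^M\ge1/4$. Let $X$ be uniform on $\mathcal X=\{x_z\}$, let $A$ be uniform and independent of $X$, and let $R\in\{-1,1\}$.

*Rewards.* Put $w=\lfloor(K-1)/2^{j-1}\rfloor$, so that $w\ge1$ and $w\asymp K2^{-j}$. Let $g_0=\min(\ell,j-1)$. Let $g(z)$ be the integer whose binary digits, most significant first, are the first $g_0$ entries of $z$. Set $a_z=1+wg(z)$, and note that $a_z+w\le K$.

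Let $\zeta$ be piecewise linear, with values $0,-w/4,w/4,0$ at $-w,0,w,2w$, and zero outside $[-w,2w]$. For signs $\theta_z\in\{-1,1\}$ and $\sigma>0$, define

$$Q(x_z,a)=\sigma\Big\{\theta_z\zeta(a-a_z)-\sum_{i=-1}^2|a-a_z-iw|\Big\}.$$

The slope of $\zeta$ changes by at most $3/4$ at each knot, so the curve is concave. Also $\Delta_k\le4\sigma$ and $|Q|\le13\sigma K$. The optimum is $a_z$ for $\theta_z=-1$ and $a_z+w$ for $\theta_z=1$. With $\delta=\sigma w$, the regrets of any treatment under the two signs sum to at least $\delta/2$.

*Geometric noise.* Fix $k$ and $h$, and put $y=(4Mh)^p$. If $y<2^{-\ell}$, then $P(\tau_k\le h)=0$ by (11).

Suppose that $2^{-\ell}\le y<1$ and $\tau_k(x_z)\le h$. Some $x_{z'}$ within distance $h$ lies on the other side of the $k$th boundary. Hence $\lfloor(k-1)/w\rfloor$ lies between $g(z)$ and $g(z')$. Let $r_0$ be the least positive integer with $2^{-r_0}\le y$. By (11), $z$ and $z'$ share their first $r_0-1$ entries. Consequently $k$ determines the first $\min(r_0-1,g_0)$ entries of $z$, and

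$$P(\tau_k\le h)\le\max(2y,2^{-g_0})\le2y^q\max(1,2^{q\ell-g_0}).$$

The final bound is trivial for $y\ge1$. Therefore (3), condition (5) with $s=1$, and $|Q|\le1/2$ all hold if

$$\sigma K\le cM^{-pq}\min(1,2^{g_0-q\ell})$$

for a small constant $c$. This permits any $\delta$ up to a constant multiple of $M^{-pq}\min\{\beta(\ell,j),2^{-j}\}$.

*Testing.* We finish with Assouad's argument. Flipping $\theta_z$ changes $Q$ by at most $\delta/2$, at one site and on at most $3w$ treatments. Two $\pm1$ variables with means $\mu,\mu'\in[-1/2,1/2]$ have divergence at most $\frac43(\mu-\mu')^2$. The two sample laws thus have divergence at most $2n2^{-\ell-j}\delta^2$.

If $\delta^2\le2^{\ell+j}/(4n)$, Pinsker's inequality bounds their total variation distance by $1/2$. The expected regret at $x_z$, averaged over the two signs, is then at least $\delta/8$. Averaging over the other signs and over $z$ proves (10). ∎

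### S.6 Proof of Corollary 4.5

Let $|Y_k|\le B$. For each observation, draw an independent uniform $A'\in\{1,2\}$ and set $R'=I(A'=2)Y_kA^{(k)}/B$. The two-arm model $(X,A',R')$ has contrast $c_k/B$.

The $k$th term of (1) equals a constant minus $E[c_k(X)I\{f_k(X)>0\}]$. Its excess is therefore $B$ times the regret in the two-arm model. Apply Theorem 4.3 with two treatments for each $k$, and sum. The resulting rules are deterministic, because all windows are then single treatments. ∎

### S.7 Proof of Proposition 4.6

Let $X$ be uniform on $2n$ points with minimal distance $h_0$, and let $\eta=\min(1/32,h_0^{pq})$. Independently at each point, give Bernoulli rewards the mean curve

$$\tfrac18(3,5,6,2)+\eta(-1,-1,1,1)$$

or its reversal, each with probability $1/2$. Both curves are concave, with optimal treatments 3 and 2 respectively.

For both curves, the first pooled contrast is positive and the third is negative. The second equals $2\eta$ or $-2\eta$, respectively. Thus (2) holds. The noise condition holds because $\tau_1=\tau_3=1$ and $\tau_2\ge h_0$.

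At least half of the points do not occur in the sample. At each of these, the two curves remain equally likely given the data, and every treatment has average regret at least $1/16$. The average regret of any estimator is therefore at least $1/32$. ∎

## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35, 608–633.

Blaschzyk, I. and Steinwart, I. (2018). Improved classification rates under refined margin conditions. *Electronic Journal of Statistics* 12. arXiv:1610.09109.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chen, G., Zeng, D. and Kosorok, M. R. (2016). Personalized dose finding using outcome weighted learning. *Journal of the American Statistical Association* 111, 1509–1521.

Chen, J., Fu, H., He, X., Kosorok, M. R. and Liu, Y. (2017). Estimating individualized treatment rules for ordinal treatments. arXiv:1702.04755.

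Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *Annals of Statistics* 25, 1870–1911.

Kallus, N. and Zhou, A. (2018). Policy evaluation and optimization with continuous treatments. *AISTATS*. arXiv:1802.06037.

Krishnamurthy, A., Langford, J., Slivkins, A. and Zhang, C. (2020). Contextual bandits with continuous actions: smoothing, zooming, and adapting. *Journal of Machine Learning Research* 21. arXiv:1902.01520.

Majzoubi, M., Zhang, C., Chari, R., Krishnamurthy, A., Langford, J. and Slivkins, A. (2020). Efficient contextual bandits with continuous actions. *NeurIPS*. arXiv:2006.06040.

Mbakop, E. and Tabord-Meehan, M. (2021). Model selection for treatment choice: penalized welfare maximization. *Econometrica* 89, 825–848.

Qian, M. and Murphy, S. A. (2011). Performance guarantees for individualized treatment rules. *Annals of Statistics* 39, 1180–1210.

Scott, C. and Nowak, R. D. (2006). Minimax-optimal classification with dyadic decision trees. *IEEE Transactions on Information Theory* 52, 1335–1353.

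Steinwart, I. and Scovel, C. (2007). Fast rates for support vector machines using Gaussian kernels. *Annals of Statistics* 35, 575–607.

Wang, Z. (2026). A general theory of outcome weighted learning for individualized treatment rules. arXiv:2603.10204.

Zhang, C., Chen, J., Fu, H., He, X., Zhao, Y.-Q. and Liu, Y. (2020). Multicategory outcome weighted margin-based learning for estimating individualized treatment rules. *Statistica Sinica* 30, 1857–1879.

Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association* 107, 1106–1118.

Zhou, Z., Athey, S. and Wager, S. (2023). Offline multi-action policy learning: generalization and optimization. *Operations Research* 71, 148–183.
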